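# Oracle and Message Complexity of Networked Convex-Concave Games on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider zero-sum games between two teams on a network of $m$ nodes. Each node has a convex-concave payoff in its own and its neighbors' variables, and there are local convex constraints and $r$ global affine constraints. We assume feasibility, bounded domains and bounded subgradients. On every connected communication graph that contains the dependency edges, we construct a deterministic, coordinator-free algorithm for an $\varepsilon$-equilibrium. A node whose payoff has $d_i$ arguments evaluates $\tilde O(d_i)$ subgradients, which is optimal up to logarithmic factors. A link whose endpoints share $s$ variables carries $\tilde O(1+s+r/\chi)$ messages, where $\chi$ is the edge connectivity. Here $\tilde O$ hides powers of the logarithm of the problem size and of $1/\varepsilon$. For bounded degrees, local dimensions and $r$, both counts are polylogarithmic, whatever the conditioning, diameter or spectral gap. The result is information-theoretic: the nodes know the graph, local computation is unrestricted, and messages are long ($\tilde O(m)$ bits in the bounded case). For a coordinator that knows the constraints, we also give a cutting-plane method that needs at most one local subgradient per step.**

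***Index Terms*—Convex-concave games, distributed algorithms, oracle complexity, message complexity, coupling constraints.**

## I. Introduction

Most distributed methods for optimization and saddle point problems repeat one basic step, in which every node consults its local function and every link carries a message. The number of repetitions grows polynomially with a condition number or with $1/\varepsilon$, and it grows as the network becomes less connected. For first-order methods in high dimension this is unavoidable; see [2]–[4]. Hu, Xiao and Hou [1] introduced a class of two-team games whose payoffs, variables and constraints are all spread over a network, and solved them by Douglas-Rachford splitting. They left open how the cost of a solution depends on the curvature of the local payoffs and on the connectivity of the network.

This paper studies that question for two resources: the subgradient evaluations at each node and the messages on each link. The games of [1] may have a huge total dimension, but each local payoff has few arguments. We show that curvature then plays no role, and that the size and shape of the network cost only logarithmic factors. With bounded degrees, local dimensions and number of global constraints, the whole game can be solved with as many evaluations and messages as polylogarithmically many basic steps.

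Among existing methods with logarithmic dependence on $1/\varepsilon$, cutting-plane methods for games [5], [6] call every node $\tilde O(n)$ times, where $n=\sum_i d_i$. The closest results concern minimization. Dong et al. [7] minimize a sum of convex functions with $\tilde O(n)$ local calls in total. Ghadiri et al. [8] prove a weighted version and bound the bits written on a shared blackboard. Both approximate epigraphs, which a game does not provide, and both let a central processor choose the next node to call. On a network, the next node may be far from the last one.

On the communication side, Tsitsiklis and Luo [9] showed that two processors can minimize a convex function of $d$ variables with $\tilde O(d)$ messages. Interior-point methods on clique trees [10] use every edge in every iteration. Nested splitting methods run one loop for each level of a hierarchy [11]. The bounds for cutting-plane dynamic programming in [12] are polynomial in $1/\varepsilon$. To our knowledge, no published method makes both the calls per node and the messages per link polylogarithmic on arbitrary graphs, even for minimization.

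The contributions are: 1) a lifting under which a single local subgradient cuts the whole game, which gives a coordinator a nearly optimal total number of calls (Theorem 1); 2) an agreement algorithm on trees of logarithmic height in which each edge is used nearly linearly often in its own dimension; 3) the main result, a coordinator-free algorithm with the per-node and per-link bounds stated in the abstract (Theorem 2).

Both theorems need each local payoff to be convex-concave, with bounded domain and subgradients. Theorem 2 does not give a practical solver. Its local computations have exponential size and its logarithmic exponents are large. In the bounded case, a message is about as long as an estimate of the full decision profile, which is what methods such as [13] exchange.

Several ideas are borrowed. The lifting is a form of Fitzpatrick's representation of monotone operators [14], combined with accuracy certificates [5]. The agreement algorithm is inspired by Bayesian agreement [15], [16] and by dual block-coordinate methods for belief propagation [17]. It uses a variant of zonoid trimming [18]. Its potential function, our main new tool, was suggested by chaining arguments for zonoids [19]. The passage from trees to graphs uses Räcke's decomposition [20], [21] and online routing [22].

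Section II formulates the problem. Section III introduces the lifting and Section IV the agreement algorithm. Section V proves the two theorems. Section VI gives lower bounds and extensions, and Section VII concludes.

## II. Convex-Concave Games on Networks

### A. Game Formulation

We use the model of [1]. There are $m\ge2$ nodes. Node $i$ holds $u_i=(\mathbf x_i,\mathbf y_i)\in\mathbb R^{d_i}$, with $d_i\ge1$. This vector consists of the node's own variables and of copies of those variables of its neighbors on which its payoff $K_i$ depends. The $x$-team minimizes $\sum_iK_i(\mathbf x_i,\mathbf y_i)$ and the $y$-team maximizes it.

There are three kinds of constraints:

- the local constraints $u_i\in U_i=D_i^x\times D_i^y$;
- the requirement that each copy equal its original;
- $r$ global affine inequalities, each in the variables of one team.

Writing each equality as two inequalities, we collect the last two kinds as
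$$Au=\sum_iA_iu_i\le b=\sum_ib_i. \tag{1}$$
With $n=\sum_id_i$, this system has $q\le 2n+r$ rows. A copy row *involves* its two nodes, and a global row involves all nodes. Let $U=\prod_iU_i$.

**Assumption 1.** *Each $U_i$ is a compact convex subset of $[-1,1]^{d_i}$, the entries of $A_i$ and $b_i$ lie in $[-1,1]$, and some $u\in U$ satisfies (1). Each $K_i$ is convex-concave on $U_i$. At any $u_i\in U_i$, an oracle at node $i$ returns a vector $g_i(u_i)\in\partial_{\mathbf x}K_i\times\partial_{\mathbf y}(-K_i)$ with $\|g_i(u_i)\|_\infty\le1$.*

Other finite bounds can be reduced to these by scaling, so they enter only through logarithms. Define $\Gamma_i(u_i,u_i')=K_i(\mathbf x_i,\mathbf y_i')-K_i(\mathbf x_i',\mathbf y_i)$. This function is convex in $u_i$, and
$$\Gamma_i(u_i,u_i')\le g_i(u_i)^T(u_i-u_i'). \tag{2}$$

**Problem 1.** *Given $\varepsilon\in(0,\frac12]$, compute $\hat u_i\in U_i$ at each node so that*
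$$\|(A\hat u-b)_+\|_1\le\varepsilon,\qquad \sup_{u\in U,\ Au\le b}\ \sum_i\Gamma_i(\hat u_i,u_i)\le\varepsilon .$$

The supremum is the duality gap. We call such a $\hat u$ an *$\varepsilon$-equilibrium*. Throughout, $L=\ln((n+r)/\varepsilon)$.

### B. Communication Model

**Assumption 2.** *The communication graph is undirected and connected. It has a link between any two nodes of which one copies a variable of the other. All nodes know this graph, $\varepsilon$, the dimensions, and which nodes each row involves. The data $U_i,A_i,b_i$ and the oracle $g_i$ are available only at node $i$. Local computation is exact and free of charge.*

Let $s_\ell$ be the number of scalar variables copied across link $\ell$, and let $\chi$ be the edge connectivity of the graph. Put
$$w_\ell=1+s_\ell+r/\chi,\qquad q_i=r+\sum_{\ell\ni i}s_\ell .$$
For a set $C$ of nodes, $w(\partial C)$ denotes the total weight of the links that leave $C$.

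## III. Lifting and Certificates

Let $\mathcal D_i$ be the set of pairs $(p,g_i(p))$ that node $i$ has evaluated so far. One initial call makes it nonempty. Put $\rho=(2n+1)/\varepsilon$ and $B_0=n(2+\rho q)+1$.

For $\kappa>0$, the *lifted system* $\mathcal S(\kappa)$ has the unknowns
$$(u,\eta,c)\in Q:=U\times[0,\rho]^q\times[-B_0,B_0]^m .$$
With the local prices $\pi_i=A_i^T\eta$, its constraints are
$$c_i\le g^T(p-u_i)+\pi_i^Tp\qquad\text{for all }i\text{ and }(p,g)\in\mathcal D_i, \tag{3a}$$
$$\sum_ic_i-\eta^Tb\ge\kappa+\rho\|(Au-b)_+\|_1. \tag{3b}$$
The system is convex. The right side of (3a) is at most $B_0-1$ in absolute value.

Our algorithms try to make $\mathcal S(\kappa)$ infeasible. The next lemma shows that a single node can refute any candidate solution.

**Lemma 1.** *If a point of $Q$ satisfies (3b), then $c_i\ge\pi_i^Tu_i+\kappa/m$ for some $i$. The constraint (3a) of the pair $(u_i,g_i(u_i))$ is then violated by at least $\kappa/m$.*

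*Proof.* By (3b),
$$\sum_i(c_i-\pi_i^Tu_i)\ge\kappa+\rho\|(Au-b)_+\|_1-\eta^T(Au-b)\ge\kappa .$$
For $p=u_i$, the right side of (3a) equals $\pi_i^Tu_i$. □

Infeasibility yields an equilibrium. For a probability vector $\lambda_i$ on $\mathcal D_i$ and $\xi\in[0,\rho]^q$, let $\hat u_i=\mathbb E_{\lambda_i}p$ and
$$\Phi_i(\lambda_i,\xi)=\max_{u_i\in U_i}\Big\{\mathbb E_{\lambda_i}\big[g^T(p-u_i)\big]-\xi^T(A_iu_i-b_i)\Big\},$$
$$\Phi(\lambda,\xi)=\sum_i\Phi_i(\lambda_i,\xi)+\rho\|(A\hat u-b)_+\|_1 .$$
Each $\Phi_i$ is continuous and jointly convex, and node $i$ can evaluate it without its oracle.

**Lemma 2.** *(i) If $\mathcal S(\kappa)$ is infeasible, then $\Phi(\lambda,\xi)\le\kappa$ for some $(\lambda,\xi)$. (ii) If $\Phi(\lambda,\xi)\le\varepsilon$, then $\hat u$ is an $\varepsilon$-equilibrium.*

*Proof.* (i) The function
$$\sum_i\mathbb E_{\lambda_i}\big[g^T(p-u_i)\big]+\eta^T(A\hat u-b)-\xi^T(Au-b)$$
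is affine in $(\lambda,\xi)$ and affine in $(u,\eta)\in U\times[0,\rho]^q$. Its maximum over $(u,\eta)$ is $\Phi$. Its minimum over $(\lambda,\xi)$ is $\sum_ic_i-\eta^Tb-\rho\|(Au-b)_+\|_1$, where $c_i$ is the largest value that (3a) allows. By infeasibility, this minimum is less than $\kappa$. The minimax theorem gives the claim.

(ii) For any feasible $u$, convexity and (2) give
$$\sum_i\Gamma_i(\hat u_i,u_i)\le\sum_i\mathbb E_{\lambda_i}\big[g^T(p-u_i)\big]\le\sum_i\Phi_i\le\varepsilon .$$
The second sum is at least $-2n$. Hence $\rho\|(A\hat u-b)_+\|_1\le2n+1$. □

## IV. Agreement on Trees

This section treats a convex feasibility problem whose constraints sit at the vertices of a tree. Each vertex keeps a probability distribution on its feasible set, and it speaks only when it disagrees with a distribution kept on one of its edges. All distances are in the maximum norm.

### A. Tests and Central Regions

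Fix $\delta\le\frac14$ with $1/\delta$ an integer, and let $\Lambda=\ln(1/\delta)$. For $N\le1/\delta$, let $\Omega_N=(\delta\mathbb Z\cap[-1,1])^N$.

**Definition 1.** *A* test *is a function $t(z)=a^Tz-a_0$ with $\|a\|_1\le1$ and $|a_0|\le1$. It is a* grid test *if its coefficients are multiples of $\delta^2$. Distributions $\mu,\nu$ on $\Omega_N$* $\alpha$-disagree *on $t$ if*
$$|\mathbb E_\mu t_+-\mathbb E_\nu t_+|>\alpha\,\big(\mathbb E_\mu|t|+\mathbb E_\nu|t|+\delta\big). \tag{4}$$
*They* $\alpha$-agree *if (4) holds for no grid test.*

A grid test can be written with $O(N\Lambda)$ bits. For $\theta\in[0,1]$, the *central region* of $\mu$ is
$$Z_\theta(\mu)=\big\{\mathbb E_\mu[(1+\varphi(z))z]\ :\ |\varphi|\le\theta,\ \mathbb E_\mu\varphi=0\big\}.$$
It is a compact convex subset of the convex hull of the support of $\mu$. Its projection onto a block of coordinates is the central region of the corresponding marginal. To see this, replace $\varphi$ by its conditional expectation given that block.

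**Lemma 3.** *If $\mu$ and $\nu$ $\alpha$-agree and $\theta+6\alpha\le1$, then each point of $Z_\theta(\mu)$ is within $15\delta$ of $Z_{\theta+6\alpha}(\nu)$.*

*Proof.* Let $t$ be any test, and write $S_\mu=\mathbb E_\mu|t|$ and $S_\nu=\mathbb E_\nu|t|$. Rounding the coefficients toward zero gives a grid test within $2\delta$ of $t$. Since $\alpha\le\frac16$,
$$|\mathbb E_\mu t_\pm-\mathbb E_\nu t_\pm|\le\alpha(S_\mu+S_\nu)+5\delta .$$
Adding the two inequalities gives $S_\mu\le2S_\nu+15\delta$. Both differences are therefore at most $3\alpha S_\nu+7.5\delta$. For $|\varphi|\le\theta$ we obtain
$$\mathbb E_\mu[(1+\varphi)t]\le(1+\theta)\mathbb E_\mu t_+-(1-\theta)\mathbb E_\mu t_-\le\mathbb E_\nu t+(\theta+6\alpha)S_\nu+15\delta .$$

Given $a$ with $\|a\|_1=1$, let $a_0$ be a median of $a^Tz$ under $\nu$. The function $(\theta+6\alpha)\operatorname{sign}t$ can be completed on $\{t=0\}$ so that it has the same bound and mean zero under $\nu$. Hence $t$ attains the value $\mathbb E_\nu t+(\theta+6\alpha)S_\nu$ on $Z_{\theta+6\alpha}(\nu)$. Comparing support functions proves the claim. □

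We need a potential that rewards every disagreement. Entropy alone does not suffice, because (4) may be caused by rare events far from the center. The following result is proved in the Appendix.

**Proposition 1.** *There are absolute constants $C_0\ge1\ge c_0>0$ and a concave, upper semicontinuous function $H$ on the distributions on $\Omega_N$ with two properties. First, $0\le H\le C_0N\Lambda^2$. Second, if $\mu$ and $\nu$ $\alpha$-disagree on some test, where $0<\alpha\le1$, then*
$$H\big(\tfrac{\mu+\nu}2\big)\ge\tfrac12H(\mu)+\tfrac12H(\nu)+c_0\alpha^3/\Lambda^3 .$$

### B. Agreement Algorithm

Consider a rooted tree of height at most $h$, where $h\ge1$. Besides its ordinary edges, a vertex may have a *loose* edge with no second endpoint. Let $\mathcal E$ be the set of all edges. Edge $e$ has a dimension $N_e\le1/\delta$. Vertex $v$ has a nonempty compact convex set $\mathcal C_v\subset\prod_{e\ni v}[-1,1]^{N_e}$. A *solution* assigns a vector $z_e$ to each edge so that $(z_e)_{e\ni v}\in\mathcal C_v$ for every $v$.

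Put $\alpha=1/(24h)$ and assume $\delta\le\alpha$. Let $H_e$ be the function of Proposition 1 in dimension $N_e$, and set
$$R_e=C_0N_e\Lambda^2,\qquad\gamma=\frac{c_0(\alpha/16)^3}{\Lambda^3},\qquad M_e=\frac{6R_e}{\gamma}\ln(1+|\mathcal E|).$$
Let $P_v$ be the set of grid points within $\delta$ of $\mathcal C_v$.

Each edge has a weight $\omega_e$, initially $1/R_e$. An ordinary edge $e=\{v,v'\}$ also has two real functions $\psi_{ev},\psi_{ev'}$ on $\Omega_{N_e}$, initially zero. On a loose edge, $\psi_{ev}$ is always zero. For each vertex and each ordinary edge, define
$$V_v=\max_{\mu\text{ on }P_v}\ \sum_{e\ni v}\big[\omega_eH_e(\mu_e)-\mathbb E_{\mu_e}\psi_{ev}\big], \tag{5a}$$
$$V_e=\max_{\nu\text{ on }\Omega_{N_e}}\ \big[\omega_eH_e(\nu)+\mathbb E_\nu(\psi_{ev}+\psi_{ev'})\big]. \tag{5b}$$
Here $\mu_e$ is the marginal of $\mu$ on $e$. Let $\mu^v$ and $\nu^e$ be the maximizers of least Euclidean norm. Both endpoints of $e$ can compute $\nu^e$.

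A vertex $v$ can cause two kinds of *events* on an incident edge $e$.

- **Update.** The edge is ordinary, and $\mu^v_e$ and $\nu^e$ $\alpha$-disagree on a grid test $t$. Choose $f=\pm t_+$ so that $\Delta=\mathbb E_{\mu^v_e}f-\mathbb E_{\nu^e}f>0$, and choose the integer $j$ with $2^{j-1}<\Delta\le2^j$. The vertex sends $t$, the sign and $j$ across $e$. Both endpoints add $\beta f$ to $\psi_{ev}$, where $\beta=8\gamma\omega_e2^{-j}$.
- **Cut.** The edge is loose, and $v$ replaces $\mathcal C_v$ by a compact convex subset. Every distribution on the new $P_v$ must have an $e$-marginal that $\alpha$-disagrees with $\mu^v_e$ on some test.

After either event, $\omega_e$ is multiplied by $1+\gamma/(3R_e)$. Cuts are triggered by a rule that depends only on the state of $v$, to be given in Section V. A vertex is *quiet* if it has no update to make and its rule calls for no cut. Ties are broken by fixed rules.

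**Algorithm 1** Agreement

1. Traverse the tree depth first, and call Visit$(v)$ on first reaching each vertex $v$.
2. Visit$(v)$ repeats the following until $v$ is quiet:
   - perform an event;
   - abort if $P_v$ is empty or if the edge $e$ has now had more than $M_e$ events;
   - if the event was an update on $\{v,v'\}$, call Visit$(v')$ and wait for it to return.

**Lemma 4.** *Algorithm 1 terminates. Each ordinary edge carries $O(M_e)$ messages of $O(N_e\Lambda)$ bits. If the algorithm aborts, the current sets admit no solution. Otherwise it ends with every vertex quiet.*

*Proof.* Termination and the message count follow from the abort rule. The message length follows from $\alpha\delta<\Delta\le2$. Every change that affects a vertex is followed by a test of its loop condition. Hence all vertices are quiet at a normal end.

Let $V$ be the sum of all the values in (5). Initially $V\le3|\mathcal E|$. If a solution exists, round it to the grid and use the resulting point masses in (5). The terms in $\psi$ cancel, so every $P_v$ is nonempty and $V\ge0$. We show that each event on $e$ lowers $V$ by at least $\gamma\omega_e$.

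Let $J$ be one of the objectives in (5) that contain $H_e$, and let $\mu$ maximize it. Suppose that the $e$-marginals of $\mu$ and of another admissible distribution $\mu'$ $(\alpha/16)$-disagree on some test. Then $J(\mu)\ge J(\frac{\mu+\mu'}2)$ and Proposition 1 give
$$J(\mu')\le J(\mu)-2\gamma\omega_e. \tag{6}$$
In particular, a cut lowers $V_v$ by at least $2\gamma\omega_e$.

For an update, let $\mu$ be either $\mu^v$ or $\nu^e$, with its objective $J$. Given $\mu'$, put $x=|\mathbb E_{\mu'}f-\mathbb E_\mu f|$. We claim that
$$J(\mu')+\beta x\le J(\mu)+\beta\Delta/4. \tag{7}$$
This is clear if $x\le\Delta/4$. Otherwise, let $\mu''$ be the point of the segment from $\mu$ to $\mu'$ at which the difference equals $\Delta/4$. Let $D\ge\Delta/4$ be the larger of the two numbers $|\mathbb E_{\mu''}t_\pm-\mathbb E_\mu t_\pm|$. We have $\mathbb E_{\mu''}|t|\le\mathbb E_\mu|t|+2D$ and $\Delta>\alpha(\mathbb E_\mu|t|+\delta)$. Therefore
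$$\tfrac\alpha{16}\big(\mathbb E_\mu|t|+\mathbb E_{\mu''}|t|+\delta\big)\le\tfrac18\Delta+\tfrac18D<D .$$
Thus (6) applies to $\mu''$, with the test $t$ or $-t$. Concavity along the segment gives $J(\mu')\le J(\mu)-8\gamma\omega_ex/\Delta\le J(\mu)-\beta x$, which proves (7).

By (7), the update raises $V_v$ by at most $-\beta\,\mathbb E_{\mu^v_e}f+\beta\Delta/4$. It raises $V_e$ by at most $\beta\,\mathbb E_{\nu^e}f+\beta\Delta/4$. The sum of these bounds is $-\beta\Delta/2\le-2\gamma\omega_e$.

After either event, the change of weight affects at most three values and raises $V$ by at most $\gamma\omega_e$. This proves the claimed decrease. Suppose now that a solution exists after $k$ events on $e$. Summing the geometric series of decreases gives
$$3\big[(1+\gamma/(3R_e))^k-1\big]\le3|\mathcal E| .$$
Hence $k\le M_e$, and the algorithm has not aborted. □

**Lemma 5.** *Suppose that all vertices are quiet. One traversal of the tree, with messages of $O(N_e\Lambda)$ bits, lets each vertex $v$ choose a point of $\mathcal C_v$ within $\delta$ of $Z_{1/2}(\mu^v)$. The two choices on each ordinary edge differ by at most $34\delta$.*

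*Proof.* The root takes the mean of its distribution. Suppose that a vertex $v$ at depth $j$ has taken a point of $Z_{12\alpha j}(\mu^v)$. To the child $v'$ on edge $e$, it sends the $e$-component rounded to the grid. The child takes a point of $Z_{12\alpha(j+1)}(\mu^{v'})$ whose $e$-component is nearest to the vector received.

Both $\mu^v_e$ and $\mu^{v'}_e$ $\alpha$-agree with $\nu^e$. Two applications of Lemma 3, together with the rounding, bound the mismatch by $32\delta$. No level exceeds $12\alpha h=\frac12$. Finally, each vertex moves its point by at most $\delta$ into $\mathcal C_v$. □

## V. Distributed Solution Algorithms

From now on $\kappa=\varepsilon/2$. We write $B$ for a public bound, polynomial in $n$, $r$ and $1/\varepsilon$, on all the coordinates, partial sums and constraint slacks that appear below.

### A. Algorithm with a Coordinator

**Algorithm 2** Lifted Cutting-Plane Method

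1. Let the search region be $Q$.
2. Repeat $T$ times:
   - compute the centroid $(u,\eta,c)$ of the region;
   - if it satisfies (3b), call the node $i$ of Lemma 1 at $u_i$ and add the result to $\mathcal D_i$;
   - the centroid now violates a constraint of $\mathcal S(\kappa)$, so intersect the region with a half-space through the centroid that contains every point satisfying that constraint.
3. Minimize $\Phi$ and return $\hat u$.

**Theorem 1.** *Suppose that Assumption 1 holds and that a coordinator knows $U$, $A$ and $b$. For a suitable $T=O((n+r)L)$, Algorithm 2 returns an $\varepsilon$-equilibrium. It makes $O((n+r)L)$ local oracle calls in total.*

*Proof.* We measure volume in the affine hull of $Q$, whose dimension is at most $4n+r$. A half-space through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume [23]. So the solutions of the final system $\mathcal S(\kappa)$ fill at most a fraction $(1-1/\mathrm e)^T$ of $Q$.

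Suppose that $\mathcal S(2\kappa)$ has a solution. Raise each $c_i$ to the largest value allowed by (3a), and then lower it by $\kappa/(2m)$. The resulting point $z\in Q$ has slack at least $\kappa/(2m)$ in every constraint of $\mathcal S(\kappa)$. The slacks are concave and at least $-B$ on $Q$. Hence, for $\tau=\kappa/(4mB)$, every point of $z+\tau(Q-z)$ is a solution. This set has relative volume at least $\tau^{4n+r}$, which is impossible for a suitable $T=O((n+r)L)$.

Thus $\mathcal S(2\kappa)$ is infeasible, and Lemma 2 applies. □

**Remark 1.** The proof uses only the decrease in volume. If the sets $U_i$ are boxes, separation is explicit and step 3 is a linear program. Vaidya's method [24] then gives the same bound with polynomially many arithmetic operations.

### B. Algorithm without a Coordinator

We run Algorithm 1 on a hierarchy of sets of nodes, which is provided by the following result.

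**Proposition 2** ([20], [21]). *For every connected graph on $m$ nodes with positive weights $w$, there is a rooted tree of height $O(\log m)$ whose vertices are sets of nodes, called clusters. The root contains all nodes, the leaves are the singletons, and the children of a cluster partition it. The tree has the following property. Consider any demands between pairs of nodes such that, for each cluster $C$, the total demand separated by $C$ is at most $w(\partial C)$. These demands can be routed fractionally with load $O(w_\ell\log^4m)$ on each link $\ell$.*

After merging equal clusters, the tree has fewer than $2m$ edges.

*A common form.* Both the lifted system and the search for a certificate can be written as follows. Node $i$ chooses a tuple $(\eta^i,f_i,f_{0i})$ in a private compact convex set. The vectors $\eta^i$ and $f_i$ are indexed by the rows that involve $i$, and are padded with zeros when needed. We require the $\eta^i$ to be restrictions of one vector $\eta\in[0,\rho]^q$, and
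$$\sum_if_{0i}+\rho\Big\|\Big(\sum_if_i\Big)_+\Big\|_1\le0. \tag{8}$$

*The form on the tree.* A row *crosses* a cluster $C$ if it involves nodes both inside and outside $C$. It *closes* at the smallest cluster that contains all its nodes. The edge above $C$ carries a scalar $f_{0C}$ and, for each row $k$ that crosses $C$, a copy of $\eta_k$ and a partial sum $f_{kC}$. At a leaf, these are the entries of the node's tuple.

Every other cluster $C$, with children $C'$, imposes the following public convex constraints:

- all copies of each $\eta_k$ on its edges are equal;
- $f_{kC}=\sum_{C'}f_{kC'}$ for each row $k$ that crosses $C$;
- $f_{0C}\ge\sum_{C'}f_{0C'}+\rho\sum_{k\text{ closing at }C}\big(\sum_{C'}f_{kC'}\big)_+$.

Absent terms are zero, and $f_{0C}$ is replaced by $0$ at the root. All coordinates are restricted to $[-B,B]$ and are divided by $B$ before Algorithm 1 is applied. The tree problem has a solution exactly when (8) does.

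At least $\chi$ links leave each cluster other than the root. The dimension of the edge above $C$ therefore satisfies
$$N_C=1+2\Big(r+2\sum_{\ell\in\partial C}s_\ell\Big)\le4w(\partial C). \tag{9}$$

Let $\zeta=34\delta B$, and consider points chosen as in Lemma 5. Adding the mismatches over the edges shows that any two copies of $\eta_k$ differ by at most $2m\zeta$. It also shows that the left side of (8) is at most $2m\zeta(1+\rho q)$. Moreover, $\sum_i\|A_iu_i-b_i\|_1\le2nq$ on $U$. We choose $\delta$ small enough for Section IV and such that
$$2m\zeta(1+\rho q+2nq)\le\kappa/2,\qquad51n\delta B<\kappa/(2m). \tag{10}$$
A polynomially small $\delta$ suffices. Then $\Lambda=O(L)$ and $h=O(L)$, so
$$M_e=O(N_eL^9). \tag{11}$$

*Phase 1.* Leaf $i$ has a loose edge of dimension $2d_i+1$ that carries $(u_i,\pi_i,c_i)$. Its set is defined by $u_i\in U_i$, $0\le\eta^i\le\rho$, $|c_i|\le B_0$, its constraints (3a), and
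$$\pi_i=A_i^T\eta^i,\qquad f_i=A_iu_i-b_i,\qquad f_{0i}=b_i^T\eta^i-c_i+\kappa/m .$$
With these sets, (8) is the system $\mathcal S(\kappa)$.

The cut rule is as follows. Let $\mu$ be the leaf's marginal on its loose edge. Suppose that some point $(u_i,\pi_i,c_i)/B$ within $\delta$ of $Z_{1/2}(\mu)$ satisfies
$$u_i\in U_i,\qquad c_i\ge\pi_i^Tu_i+\kappa/(2m). \tag{12}$$
Then the node calls its oracle at $u_i$ and adds the result to $\mathcal D_i$.

**Lemma 6.** *This rule produces valid cuts. In Phase 1, Algorithm 1 aborts, and $\mathcal S(\kappa)$ is then infeasible.*

*Proof.* The point in (12) violates the new constraint (3a) by at least $\kappa/(2m)$. The coefficients of that constraint have $\ell_1$-norm at most $3n$. Suppose that some distribution on the leaf's new grid set had a marginal that $\alpha$-agreed with $\mu$. By Lemma 3, the scaled point would be within $\delta+15\delta+\delta$ of the new half-space. The violation would then be at most $51n\delta B$, contrary to (10). So the cut is valid.

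Suppose that all vertices became quiet. Take the points of Lemma 5, and form $\eta$ by choosing one leaf's copy of each entry. By the definition of $f_{0i}$ and by (10),
$$\sum_i(c_i-\pi_i^Tu_i)=\kappa-\sum_if_{0i}-\sum_i(\eta^i)^Tf_i\ \ge\ \kappa-\sum_if_{0i}-\eta^T\sum_if_i-4mnq\zeta\ \ge\ \frac\kappa2 .$$
Some leaf then satisfies (12), so it is not quiet. This contradiction and Lemma 4 complete the proof. □

*Phase 2.* The data $\mathcal D_i$ are frozen and there are no loose edges. The set of leaf $i$ consists of the tuples with $0\le\eta^i\le\rho$ for which some $\lambda_i$ satisfies
$$f_i=A_i\hat u_i-b_i,\qquad\Phi_i(\lambda_i,\eta^i)-\kappa/m\le f_{0i}\le B .$$
With these sets, (8) asks for a pair $(\lambda,\eta)$ with $\Phi(\lambda,\eta)\le\kappa$.

*Simulation on the network.* Only one vertex of the tree is active at any time. The clusters other than the leaves have public sets. Their states are therefore determined by the *log*, which is the ordered list of all messages sent so far by the leaves, including any notice of abortion.

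**Algorithm 3** Coordinator-Free Algorithm

1. Run Algorithm 1 with the sets of Phase 1 until it aborts.
2. Run Algorithm 1 afresh with the sets of Phase 2, and then run the traversal of Lemma 5.
3. Node $i$ outputs $\hat u_i$ for a vector $\lambda_i$ that corresponds to its chosen point.

Steps 1 and 2 are carried out by passing the log. The node that holds it simulates the public clusters until control reaches a leaf $j$. It then *transfers* the log to node $j$ along a path chosen as in the proof below. Node $j$ replays the log, acts as leaf $j$, and appends its message.

**Theorem 2.** *Under Assumptions 1 and 2, the deterministic Algorithm 3 returns an $\varepsilon$-equilibrium, and the following bounds hold simultaneously:*

1. *each node $i$ calls its oracle $O(d_iL^9)$ times;*
2. *each link $\ell$ carries $O\big((1+s_\ell+r/\chi)L^{14}\big)$ messages;*
3. *each message has $O\big(L^{10}\sum_i(1+q_i)^2\big)$ bits.*

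*At most one message is in transit at any time, so no clocks or bounds on delays are needed.*

*Proof.* *Correctness.* By Lemmas 6 and 2(i), the problem of Phase 2 has a solution. By Lemma 4, that phase ends with all vertices quiet. Take the points of Lemma 5, and form $\xi$ by choosing one leaf's copy of each multiplier. Replacing every $\eta^i$ by $\xi$ changes $\sum_i\Phi_i$ by at most $4mnq\zeta$. Hence (10) gives $\Phi(\lambda,\xi)\le3\kappa/2\le\varepsilon$, and Lemma 2(ii) applies.

*Oracle calls.* Each call after the first is an event on a loose edge of dimension $2d_i+1$. The first bound follows from (11).

*Message length.* The edge above leaf $i$ has dimension at most $1+4q_i$. By Lemma 4, the leaf adds $O((1+q_i)L^9)$ entries to the log, each of $O((1+q_i)L)$ bits. This gives the third bound.

*Message count.* Treat each transfer as a unit demand between two nodes. Apart from one transfer at the start of each phase, a transfer separated by a cluster $C$ corresponds to its own message on the tree edge above $C$. By (9) and (11), there are $O(L^9)\,w(\partial C)$ such transfers. By Proposition 2, all transfers can be routed fractionally with load at most $Yw_\ell$ on each link, for a public number $Y\ge1$ with $Y=O(L^{13})$.

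The transfers are not known in advance, so we route them online as in [22]. Give a link that has been used $k_\ell$ times the length
$$y_\ell=\frac1{w_\ell}\Big(1+\frac1{2Yw_\ell}\Big)^{k_\ell},$$
and send each transfer along a shortest path. The log determines all earlier routes, so every relay can compute this path.

Let $W=\sum_\ell w_\ell y_\ell$, which is initially at most $m^2$. A transfer raises $W$ by the length of its path divided by $2Y$. Lengths only grow, so the path is no longer than the distance between its endpoints in the final lengths. By the fractional routing, these final distances sum to at most $YW_{\rm final}$. Hence $W_{\rm final}\le m^2+W_{\rm final}/2$. It follows that $k_\ell\le4Yw_\ell\ln(2m^2)$, which is the second bound. □

## VI. Optimality and Extensions

*a) Oracle calls.* Consider convex functions on $[-1,1]^d$ that are $1$-Lipschitz in the maximum norm. For small $\varepsilon$, a deterministic method needs $\Omega(d\log(1/\varepsilon))$ subgradients to minimize them [25]. Give such a function to node $i$, in the variables of the team that has more of them there, with a minus sign for the $y$-team. Let all other payoffs and all global constraints be trivial.

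Thus, on every network and for every $i$, some game requires $\Omega(d_i\log(1/\varepsilon))$ calls at node $i$. The first bound of Theorem 2 is optimal up to powers of $L$. Likewise, $\Omega(n\log(1/\varepsilon))$ calls may be needed in total [7, Thm. 1.3]. This matches Theorem 1 when $r=O(n)$ and $\varepsilon\le1/n$.

*b) Messages.* Suppose that every node copies some variable of a neighbor. Let each local set pin the node's own variables to independent uniform values in $[-1,1]$. The output that a node gives without receiving a message is correct with probability at most $\varepsilon$. So some game requires $\Omega(m)$ messages. For bounded degrees, local dimensions and $r$, Theorem 2 uses $\tilde O(m)$ messages on every graph, which is optimal up to powers of $L$. We claim no optimality for the number of bits.

**Example 1.** On a square grid with scalar variables and $r=O(1)$, a $k\times k$ block has $k^2$ nodes but only $O(k)$ boundary links. Algorithm 3 enters every such block only $\tilde O(k)$ times. This is why (11) must be nearly linear in $N_e$. Any higher power would leave a power of $m$ in the bound for each link.

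*c) Convex global constraints.* Consider a constraint $\sum_ih_i(\mathbf x_i)\le0$ with continuous convex functions $h_i$ that take values in $[-1,1]$. As in [1, Sec. V-C], one slack variable per node turns it into an affine constraint. Both theorems then apply, with each $d_i$ increased by the number of such constraints.

*d) Multi-player games.* The proofs use only (2) and the convexity of $\Gamma_i$ in its first argument. They do not use the division into two teams. Both properties hold for $\Gamma_i(u_i,u_i')=g_i(u_i')^T(u_i-u_i')$ whenever $g_i$ is a monotone map on $U_i$. The theorems therefore cover variational equilibria of multi-player games whose pseudo-gradient is a sum of bounded local monotone maps, with constraints that may couple different players. Accuracy is then measured by the Minty gap.

## VII. Conclusions and Future Work

Consider networked games with convex-concave local payoffs, bounded domains and bounded subgradients. If local computation is free and messages may be long, then up to logarithmic factors each node pays only for its own dimension. Each link pays only for the variables shared across it and for a share $r/\chi$ of the global constraints.

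It remains open whether Theorem 2 holds with polynomial local computation, and how short its messages can be. Our proofs also do not cover games in which only the sum of the payoffs is convex-concave. The Cournot game in [1, Example 5], with its payoffs divided as they are there, is of that kind.

## Appendix: Proof of Proposition 1

We use standard facts about mutual information [26]. Let $\mathrm{JS}(P,P')$ be the mutual information between a fair bit and a sample drawn from $P$ or $P'$ according to that bit. Let $\bar P=(P+P')/2$, and write $dP=(1+f)\,d\bar P$ and $dP'=(1-f)\,d\bar P$. Then $\mathrm{JS}(P,P')\ge\frac12\mathbb E_{\bar P}f^2$. By the Cauchy-Schwarz inequality, every function $F$ satisfies
$$|\mathbb E_PF-\mathbb E_{P'}F|\le\sqrt{8\,\mathrm{JS}(P,P')\,\mathbb E_{\bar P}F^2}. \tag{13}$$

*Step 1: the potential.* For $S\succ0$, let $I_\mu(S)$ be the mutual information between $z\sim\mu$ and $S^{1/2}z+G$, where $G$ is an independent standard Gaussian vector. Let $\mathcal K=\{1,2,4,\dots,2^{\lceil\log_2(1/\delta)\rceil}\}$, so that $|\mathcal K|=O(\Lambda)$. Define
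$$\Psi_k(\mu)=\min_{S\succ0}\big\{kI_\mu(S)+\operatorname{tr}(\delta^2S)-\ln\det(\delta^2S)-N\big\},$$
$$H(\mu)=\operatorname{Ent}(\mu)+\sum_{k\in\mathcal K}\Psi_k(\mu),$$
where $\operatorname{Ent}$ is the Shannon entropy.

The expression in braces is nonnegative, continuous and coercive on the positive definite cone, so the minimum is attained. It is also concave and continuous in $\mu$. Hence $H$ is nonnegative, concave and upper semicontinuous. Taking $S=I/k$ and using $I_\mu(S)\le\frac12\mathbb E\,z^TSz$ gives $\Psi_k\le N\ln(k/\delta^2)$. Also $\operatorname{Ent}\le N\ln(3/\delta)$. Thus $H=O(N\Lambda^2)$.

Now suppose that $\mu$ and $\nu$ $\alpha$-disagree on $t=a^Tz-a_0$. Put
$$\bar\mu=\tfrac12(\mu+\nu),\qquad s=\mathbb E_{\bar\mu}|t|+\delta,\qquad\Theta=H(\bar\mu)-\tfrac12H(\mu)-\tfrac12H(\nu).$$
By (4), $|\mathbb E_\mu t_+-\mathbb E_\nu t_+|>\alpha s$. Let $G'$ be an independent standard Gaussian scalar. Write $D(\sigma)$ for the value of $\mathrm{JS}$ between the laws of $t+\sigma G'$ under $\mu$ and under $\nu$.

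*Step 2: the optimal channel resolves the test.* Let $S$ attain $\Psi_k(\bar\mu)$, and put $\sigma_k=C_1k\Lambda s$ for a large absolute constant $C_1$. We claim that
$$a^TS^{-1}a\le\sigma_k^2. \tag{14}$$

Let $S'=S+aa^T/\sigma_k^2$. Consider the observations $X=S^{1/2}z+G$ and $X'=a^Tz/\sigma_k+G'$, where $z\sim\bar\mu$. The vector $S^{1/2}X+aX'/\sigma_k$ equals $S'z$ plus Gaussian noise of covariance $S'$. Since $X$ and $X'$ are conditionally independent given $z$, we have $I_{\bar\mu}(S')\le I_{\bar\mu}(S)+I(z;X')$. The minimality of $S$ now gives
$$\ln\big(1+a^TS^{-1}a/\sigma_k^2\big)\le kI(z;X')+\delta^2/\sigma_k^2. \tag{15}$$

The variable $T=t/\sigma_k$ satisfies $|T|\le1/\delta$ and $\mathbb E|T|\le p:=1/(C_1k\Lambda)$. The event $|T|>1$ has probability at most $p$, so its indicator has entropy at most $p\ln(\mathrm e/p)$. Conditioning on this indicator and applying the Gaussian capacity bound in each case gives
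$$I(z;X')=I(T;T+G')\le p\ln(\mathrm e/p)+\tfrac p2+\tfrac p2\ln(1+\delta^{-2}).$$
Since $k\le2/\delta$, we obtain $kI(z;X')\le(\ln C_1+O(\Lambda))/(C_1\Lambda)$. For large $C_1$, the right side of (15) is at most $\frac12<\ln2$. This proves (14).

Use this same $S$ to bound $\Psi_k(\mu)$ and $\Psi_k(\nu)$ from above. The contribution of $\Psi_k$ to $\Theta$ is then at least $k$ times the value of $\mathrm{JS}$ between the laws of $X$ under $\mu$ and under $\nu$. The variable $a^TS^{-1/2}X-a_0$ equals $t$ plus Gaussian noise of variance $a^TS^{-1}a$. By (14) and data processing, the contribution is at least $kD(\sigma_k)$. The entropy contributes $\mathrm{JS}(\mu,\nu)\ge D(0)$. Therefore
$$\Theta\ge D(0)+\sum_{k\in\mathcal K}kD(\sigma_k). \tag{16}$$

*Step 3: decomposition by scale.* Let $\vartheta=c_1\alpha/\Lambda$ for a small absolute constant $c_1$, and put $\tau_k=\sigma_k/\vartheta=k\tau_1$. Define
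$$F_0(x)=\min(x_+,\tau_1),\qquad F_k(x)=\min\big((x-\tau_k)_+,\tau_k\big)\quad(k\in\mathcal K).$$
The largest $\tau_k$ is at least $1$, and $|t|\le2$. Hence $t_+=F_0(t)+\sum_{k\in\mathcal K}F_k(t)$.

Under either $\mu$ or $\nu$ we have $\mathbb E|t|\le2s$, so the event $t>\tau_k/2$ has probability at most $4s/\tau_k$. Outside this event, $F_k(t)=0$, and $F_k(t+\sigma_kG')=0$ unless $G'>1/(2\vartheta)$. Since $F_k$ is $1$-Lipschitz,
$$\mathbb E|F_k(t+\sigma_kG')-F_k(t)|\le4\vartheta s+\tau_k\mathrm e^{-1/(8\vartheta^2)}\le5\vartheta s .$$
The last step holds for small $c_1$, because $\tau_k\le2C_1\mathrm e^\Lambda\Lambda s/\vartheta$ and $1/\vartheta\ge\Lambda/c_1$.

It follows that $\mathbb E_{\bar\mu}F_k(t+\sigma_kG')^2\le\tau_k(s+5\vartheta s)\le2\tau_ks$. By (13),
$$|\mathbb E_\mu F_k(t)-\mathbb E_\nu F_k(t)|\le10\vartheta s+4\sqrt{\tau_1s\,kD(\sigma_k)} .$$
Applied without noise, (13) bounds the corresponding difference for $F_0$ by $4\sqrt{\tau_1sD(0)}$. We add these bounds and use the Cauchy-Schwarz inequality and (16):
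$$\alpha s<10|\mathcal K|\vartheta s+4\sqrt{\tau_1s\,(|\mathcal K|+1)\,\Theta}.$$
For small $c_1$, the first term on the right is at most $\alpha s/2$. Since $\tau_1=C_1\Lambda s/\vartheta$, we conclude that
$$\Theta\ge\frac{\alpha^2\vartheta}{64\,C_1\Lambda(|\mathcal K|+1)}\ge\frac{c_0\alpha^3}{\Lambda^3}.\qquad\square$$
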